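\documentclass{article}

\usepackage{latexsym}

\newcommand{\At}{\mbox{{\it At}}}
\newcommand{\SSM}{\mbox{{\it SSM}}}
\newcommand{\LSM}{\mbox{{\it LSM}}}
\newcommand{\n}{\mbox{\bf{not}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Dichotomies for small stable models and,\\
under bounded recursion, for large stable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deciding whether a logic program has a stable model with at most $k$ atoms
is W[2]-complete. We classify this problem on {\em every} class of programs
closed under deleting rules and deleting body literals. The classification
is governed by programs that we call {\em rings}, obtained by blowing up
even cycles. If for each cycle the class omits some ring built on it, then
its programs have at most $f(k)$ stable models with at most $k$ atoms, and a
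single algorithm lists them in time $f(k)\,m\log m$. Here $m$ is the size of
the program and $f$ depends on the class. Otherwise, the number of these
models is unbounded for some $k$, and the problem remains W[2]-complete. For
stable models with at most $k$ {\em false} atoms, dual rings separate the
classes with boundedly many such models from classes on which the problem is
W[2]-hard. In this case we obtain the running time $f(k)\,m\log m$ under the
additional assumption that rules have a bounded number of recursive body
atoms. As an application, unless FPT${}={}$W[2], finding a kernel of size at
most $k$ in digraphs that exclude a fixed subgraph $H$ is fixed-parameter
tractable exactly when $H$ is balanced.
\end{abstract}

\section{Introduction}

Logic programming with the stable model semantics of Gelfond and Lifschitz
\cite{gl88} is a standard tool for stating and solving search problems.
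Since the existence of a stable model is NP-complete \cite{mt91}, much
effort has gone into recognizing programs that are easier than the worst
case. They are usually recognized by the cycles in their dependency graphs,
stratified programs \cite{abw88} being the best known example. In this paper
we determine which cyclic structures matter when the stable models of
interest have few true atoms, or few false atoms.

We first fix the terminology. A {\em program} is a finite set of
propositional rules
\[
r=\ \ \ a \leftarrow b_1,\ldots,b_i,\n(c_1),\ldots,\n(c_j).
\]
We write $h(r)=a$, $b^+(r)=\{b_1,\ldots,b_i\}$ and
$b^-(r)=\{c_1,\ldots,c_j\}$. The set of atoms of a program $P$ is $\At(P)$.
We use $n$ for its cardinality and $m$ for the number of occurrences of
atoms in $P$. A set $M\subseteq\At(P)$ {\em violates} $r$ if
$b^+(r)\subseteq M$, $b^-(r)\cap M=\emptyset$ and $h(r)\notin M$. It is a
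{\em model} of $P$ if it violates no rule of $P$. Dropping the negated atoms
from $r$ gives the Horn rule $horn(r)$, and the least model of a Horn
program $Q$ is $LM(Q)$. A set $M$ is a {\em stable model} of $P$ if
$M=LM(P^M)$, where
\[
P^M=\{horn(r)\colon r\in P,\ b^-(r)\cap M=\emptyset\}.
\]
This condition can be tested in time $O(m)$ \cite{dg84}. A stable model $M$
is a model of $P$ and has a {\em derivation}. By this we mean a linear order
on $M$ together with rules $r_a\in P$, $a\in M$, such that $h(r_a)=a$,
$b^-(r_a)\cap M=\emptyset$, and $b^+(r_a)$ consists of atoms of $M$ that
precede $a$.

The {\em dependency graph} of $P$ has a {\em positive} arc from each atom of
$b^+(r)$ to $h(r)$, and a {\em negative} arc from each atom of $b^-(r)$ to
$h(r)$, for all $r\in P$. A {\em positive path} is a simple directed path
with positive arcs only. It may consist of one atom. An atom $y\in b^+(r)$
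is {\em recursive} in $r$ if there is a positive path from $h(r)$ to $y$. By
$rec(P)$ we denote the largest number of recursive atoms in a rule of $P$.
Programs with $rec(P)=0$ are called {\em tight}.

We are concerned with two problems, both with $k$ as the parameter.
\begin{description}
\item[$\SSM$] (Small stable models) For a program $P$ and an integer $k$, is
there a stable model $M$ of $P$ with $|M|\leq k$?
\item[$\LSM'$] (Large stable models) For a program $P$ and an integer $k$,
is there a stable model $M$ of $P$ with $|\At(P)\setminus M|\leq k$?
\end{description}

Exhaustive search solves both in time $O(mn^k)$. Truszczy\'nski \cite{tru02}
asked whether stable models of restricted size can be found with an exponent
independent of $k$. He obtained linear time for stable models with at least
$|P|-k$ atoms, proved that $\SSM$ is W[2]-hard, and singled out $\LSM'$ as a
natural variant. Lonc and Truszczy\'nski \cite{lt03} showed that $\SSM$ is
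W[2]-complete and that $\LSM'$ is W[3]-hard. Both problems are W[2]-complete
already for purely negative programs. So an exponent independent of $k$ can
be expected only for some programs, and one would like to know for which.

Several sufficient conditions are known. Gottlob, Scarcello and Sideri
\cite{gss02} and Fichte and Szeider \cite{fs15} treat programs that become
acyclic, in various senses, when a few atoms are removed. Fichte, Kronegger
and Woltran \cite{fkw19} combine the size of a stable model with other
numerical parameters. The work closest to ours concerns kernels of digraphs,
which are the stable models of purely negative programs with one rule per
atom. Finding a kernel of size at most $k$ is fixed-parameter tractable for
planar digraphs \cite{gkly05} and, more generally, for nowhere crownful
classes \cite{kt12}. In undirected graphs kernels are independent dominating
sets, and it is enough to exclude a complete bipartite subgraph
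\cite{prs12,tv12}. A general method for related domination problems is given
in \cite{fpst19}. For Boolean constraint satisfaction with a prescribed
number of true variables there are complete classifications by the type of
constraints \cite{marx05,km20}.

We give a condition that is necessary as well as sufficient, unless
FPT${}={}$W[2]. It applies to all {\em monotone} classes of programs, that
is, classes closed under deleting rules and body literals. Such a class may
restrict the dependency graph, the form of the rules, or both. The condition
refers to {\em rings}. A ring arises from a cycle with an even, nonzero
number of negative arcs by replacing each atom with many copies, each
positive arc with a matching, and each negative arc with a complete
bipartite graph. In a {\em conjunctive} ring, the negative arcs entering an
atom come from one rule. In a {\em disjunctive} ring, they come from
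separate rules.

Our main result (Theorem \ref{th-small}) says that if a monotone class
contains all conjunctive rings over some fixed cycle, then $\SSM$ is
W[2]-complete on it. On every other monotone class, the number of stable
models with at most $k$ atoms is bounded by a function of $k$, and for fixed
$k$ they can all be listed in time $O(m\log m)$. The algorithm does not need
to know the class. In contrast to the results on kernels quoted above,
complete bipartite subgraphs are allowed. They cause difficulty only when
they line up along a cycle of bounded length.

For large stable models, disjunctive rings play the same role (Theorem
\ref{th-large}). The bound on the number of stable models and the
W[2]-hardness need no further assumptions. For the running time we assume
that $rec(P)$ is bounded. This covers tight programs and programs with rules
of bounded length. We also show that the assumption can be dropped when the
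negative arcs form a graph of bounded degeneracy. We have not been able to
remove it in general.

The paper has the following structure. Section \ref{rings} introduces rings.
Section \ref{branch} contains the main argument, which finds either a small
set of atoms to branch on or a large ring. The next two sections apply it to
small and to large stable models. Section \ref{compl} proves the matching
hardness results and states the dichotomies, including one for kernels. We
close with open problems.

\section{Classes of programs and rings}\label{rings}

A parametrized problem is {\em fixed-parameter tractable} (is in FPT) if
instances of size $N$ with parameter $k$ can be decided in time
$f(k)N^{O(1)}$, for some function $f$. We refer to \cite{df99} for
parametrized reductions and the class W[2]. We need two facts. The first is
that $\SSM$ is in W[2] \cite{lt03}. The second is the W[2]-completeness of
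the following problem \cite{df99}.
\begin{description}
\item[$HS$] (Hitting set) For a family $\cal E$ of nonempty subsets of a
finite set $U$ and a parameter $k$, is there a set of at most $k$ elements
that meets every member of $\cal E$?
\end{description}
When we restrict a problem to a class, inputs are promised to come from that
class. Running times refer to a random access machine with words of
$O(\log m)$ bits. Logarithms are binary, and we assume that $k\geq 1$ and
$m\geq 2$.

A program $P$ {\em contains} a program $Q$ if $Q$ can be obtained from $P$
by deleting rules, deleting literals from the bodies of rules, and renaming
atoms in a one-to-one way. A class $\cal C$ is {\em monotone} if every
program contained in a member of $\cal C$ belongs to $\cal C$.

A {\em pattern} is a word $w=w_0\ldots w_{\ell-1}$ over $\{+,-\}$ that
begins with a minus and has an even number of minuses. For a pattern $w$ and
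an integer $s\geq 1$, take atoms $a(t,i)$, where $0\leq t<\ell$ and
$1\leq i\leq s$. The index $t$ is read modulo $\ell$. The {\em conjunctive
ring} $R^\wedge(w,s)$ consists of the rules
\[
\begin{array}{ll}
a(t,i)\leftarrow a(t-1,i) & \mbox{if $w_t=+$},\\[2pt]
a(t,i)\leftarrow \n(a(t-1,1)),\ldots,\n(a(t-1,s)) & \mbox{if $w_t=-$}.
\end{array}
\]
In the {\em disjunctive ring} $R^\vee(w,s)$, each rule of the second kind is
replaced by the $s$ rules
\[
a(t,i)\leftarrow \n(a(t-1,j)),\ \ \ j=1,\ldots,s.
\]

Let $\circ$ stand for $\wedge$ or $\vee$. A monotone class $\cal C$ is
{\em $\circ$-tame} if for every pattern $w$ there is an $s$ such that
$R^\circ(w,s)\notin{\cal C}$. Here are some examples, with $t$ a constant.
\begin{enumerate}
\item Programs with at most $t$ negated atoms per rule form a $\wedge$-tame
class. Programs with at most $t$ rules per head form a $\vee$-tame class.
\item Programs in which some $t$ atoms meet all cycles through negative arcs
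form a class that is tame in both senses. For $t=0$ these are the stratified
programs.
\item So do programs in which there are no two disjoint sets of $t$ atoms
with all $t^2$ negative arcs from the first to the second.
\item So do programs whose dependency graph has no directed cycle shorter
than $\log n$. This class contains rings $R^\circ(w,s)$ with $s$ arbitrarily
large, but not for a fixed $w$.
\end{enumerate}

Our bounds are expressed in terms of individual programs. We define
$s_\circ(P,k)$ to be the least $s\geq 1$ such that $P$ contains no ring
$R^\circ(w,s)$ with $|w|\leq 256k^3$.

\begin{lemma}\label{l-tame}
If $\cal C$ is a $\circ$-tame monotone class then, for every $k$, the values
$s_\circ(P,k)$, $P\in{\cal C}$, are bounded.
\end{lemma}
Proof: For each of the finitely many patterns $w$ with $|w|\leq 256k^3$,
choose $s_w$ such that $R^\circ(w,s_w)\notin{\cal C}$. Let $s$ be the
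largest $s_w$. The ring $R^\circ(w,s)$ contains $R^\circ(w,s_w)$, so no
member of $\cal C$ contains it. \hfill $\Box$

\section{Finding a small branching set}\label{branch}

Suppose that we know a part $A$ of a small stable model $M$. The rules
violated by $A$ constrain $M\setminus A$ in two ways. Each of them must be
satisfied by means of an atom of $M\setminus A$, and each atom of
$M\setminus A$ must be derived from the head of one of them. For large
stable models, unfounded sets will have the same two properties. The
following definition covers both cases.

Fix $P$ and $k$. Call a nonempty set $K$ of atoms {\em strongly connected}
if for all $x,y\in K$ there is a positive path from $x$ to $y$ inside $K$. A
{\em frame} is a family of at most $m^k$ objects, called {\em sources}. A
source $\sigma$ comes with a strongly connected set $K(\sigma)$ of at most
$k$ atoms, and with a set of atoms $N(\sigma,e)$ for each $e\in K(\sigma)$.
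A frame has {\em type} $\wedge$ or $\vee$ if the respective condition holds
for all $\sigma$ and all $e\in K(\sigma)$:
\begin{description}
\item[($\wedge$)] there is a rule $r\in P$ with $h(r)=e$ and
$N(\sigma,e)\subseteq b^-(r)$;
\item[($\vee$)] there are pairwise distinct rules $r_y\in P$, for
$y\in N(\sigma,e)$, with $h(r_y)=e$ and $y\in b^-(r_y)$.
\end{description}
We put
\[
D(\sigma)=K(\sigma)\cup\bigcup\{N(\sigma,e)\colon e\in K(\sigma)\}
\]
and call $\sum_\sigma|D(\sigma)|$ the {\em size} of the frame. A {\em
solution} of the frame is a nonempty set $S$ of at most $k$ atoms such that
\begin{description}
\item[(S1)] $S$ meets $D(\sigma)$ for every source $\sigma$, and
\item[(S2)] for every $x\in S$ there are a source $\sigma$ with
$K(\sigma)\subseteq S$ and a positive path inside $S$ from an atom of
$K(\sigma)$ to $x$.
\end{description}
Our goal is to find a small set of atoms that meets every solution.

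A {\em cell} is a pair $C=(\sigma,\pi)$, where $\sigma$ is a source and
$\pi$ is a positive path with at most $k$ atoms that starts in $K(\sigma)$.
The last atom of $\pi$ is the {\em tip} of $C$. The {\em atoms} of $C$ are
those in $K(\sigma)$ and those on $\pi$, so there are at most $2k$ of them.
Two cells are {\em disjoint} if they have no common atom.

The procedure below uses iterative reweighting, a technique familiar from
hitting set algorithms \cite{bg95} and surveyed in \cite{ahk12}. We denote
the number of sources by $p$, and we set $T=4k\lceil\log(p+2)\rceil$.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
{\bf Procedure} {\it Branch}$(q)$\\
{\bf Input:} A program $P$, integers $k,q\geq 1$ and a frame\\[4pt]
(1)\>\>$\omega(\sigma):=1$ for every source $\sigma$;\\
(2)\>\>{\bf repeat} $T$ times\\
(3)\>\>\>$\Omega:=\sum_\sigma\omega(\sigma)$;\ \
$X:=\{x\in\At(P)\colon \sum_{\sigma:\,x\in D(\sigma)}\omega(\sigma)\geq\Omega/k\}$;\\
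(4)\>\>\>select, one by one, pairwise disjoint cells with tips in $X$,\\
\>\>\>\>until $q$ are selected or no further cell can be added;\\
(5)\>\>\>{\bf if} fewer than $q$ were selected {\bf then} return the set of
their atoms;\\
(6)\>\>\>{\bf for} every source $\sigma$ {\bf do}\\
(7)\>\>\>\>$g(\sigma):=$ the fraction of the $q$ cells whose tips are in
$D(\sigma)$;\\
(8)\>\>\>\>$\omega(\sigma):=\omega(\sigma)(1-g(\sigma)/2)$;\\
(9)\>\>report failure.
\end{tabbing}

The selection in line (4) starts afresh in each round.

\begin{lemma}\label{l-success}
If {\it Branch}$(q)$ returns a set $Y$, then $|Y|\leq 2kq$ and $Y$ meets
every solution of the frame.
\end{lemma}
Proof: The bound on $|Y|$ is clear. Let $S$ be a solution and consider the
last round. By (S1) and since $|S|\leq k$, some $x\in S$ belongs to $X$. By
(S2), there is a cell with tip $x$ all of whose atoms are in $S$. This cell
could not be added in line (4), so one of its atoms is in $Y$.
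\hfill $\Box$

\medskip
We now analyze failure. We say that a cell $C$ {\em attacks} a cell
$(\sigma,\pi)$ if the tip of $C$ is in $N(\sigma,e)$ for some
$e\in K(\sigma)$. A failing run selects $Tq$ cells, possibly with
repetitions. By a {\em random cell} we mean a uniformly chosen entry of this
list.

\begin{lemma}\label{l-dense}
Assume that $q\geq 8k^2$ and that {\it Branch}$(q)$ fails. Then:
\begin{enumerate}
\item every atom belongs to a random cell with probability at most $1/q$;
\item every cell is attacked by a random cell with probability at least
$1/(8k)$.
\end{enumerate}
\end{lemma}
Proof: (1) The $q$ cells of one round are pairwise disjoint.

\noindent
(2) In each round all $q$ tips are in $X$. Hence
$\sum_\sigma\omega(\sigma)g(\sigma)\geq\Omega/k$, and line (8) multiplies
the total weight by at most $1-1/(2k)$. The final total weight is therefore
at most $p\,2^{-T/(2k)}$.

Fix a source $\sigma$ and let $G$ be the sum of the values $g(\sigma)$ over
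all rounds. Since $1-g/2\geq 2^{-g}$ for $0\leq g\leq 1$, the final weight
of $\sigma$ is at least $2^{-G}$. It follows that
\[
G\geq T/(2k)-\log p\geq T/(4k).
\]
Thus the tip of a random cell is in $D(\sigma)$ with probability
$G/T\geq 1/(4k)$. By (1), it is in $K(\sigma)$ with probability at most
$k/q\leq 1/(8k)$. So, with probability at least $1/(8k)$, it lies in one of
the sets $N(\sigma,e)$. \hfill $\Box$

\medskip
Next, we turn this density of attacks into a ring. Sampling gives many short
cycles of attacks, and the convexity argument of K\H{o}v\'ari, S\'os and
Tur\'an \cite{kst54} blows one of them up. We define
\[
\rho=64k^2,\qquad \gamma=\frac{1}{2}(2k^2\rho)^{-2\rho},\qquad
q_0(k,s)=4k\rho^2s^2\gamma^{-s^2}.
\]
We have $q_0(k,s)\geq 8k^2$ and $q_0(k,s)=2^{O(s^2k^3)}$. It is essential
that $q_0$ depends neither on $p$ nor on $T$.

\begin{lemma}\label{l-ring}
Assume that $q\geq q_0(k,s)$ and that {\it Branch}$(q)$ fails on a frame of
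type $\circ$. Then $P$ contains $R^\circ(w,s)$ for some pattern $w$ with
$|w|\leq 256k^3$.
\end{lemma}
Proof: Number the atoms of each set $K(\sigma)$. For every cell
$C=(\sigma,\pi)$ and every $e\in K(\sigma)$, fix a positive path from $e$ to
the tip of $C$ that uses only atoms of $C$. It exists because $K(\sigma)$ is
strongly connected. We call it the {\em route} of $e$ in $C$. We say that
$C'$ attacks $C$ {\em with label} $(i,j)$ if, for the $i$-th atom $e$ of
$K(\sigma)$, the tip of $C'$ is in $N(\sigma,e)$ and the route of $e$ in $C$
has $j$ atoms. Every attack has a label, and there are at most $2k^2$
labels.

Let $\bf u$ and $\bf v$ be two sequences of $\rho$ random cells each, all
chosen independently. We refer to the $2\rho$ places in them as {\em
positions}. By Lemma \ref{l-dense}(2), the probability that the cell at some
position is attacked by no cell of the other sequence is at most
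\[
2\rho\,(1-1/(8k))^\rho\leq 128k^2\exp(-8k)<1/2.
\]
A {\em scheme} assigns to each position $z$ a position $\varphi(z)$ in the
other sequence, and a label. The pair $({\bf u},{\bf v})$ {\em realizes} the
scheme if, for every $z$, the cell at $\varphi(z)$ attacks the cell at $z$
with the label assigned to $z$. There are at most $(2k^2\rho)^{2\rho}$
schemes. Hence some scheme is realized with probability at least $\gamma$.
We fix it and let $I({\bf u},{\bf v})\in\{0,1\}$ indicate that it is
realized.

Now take independent copies ${\bf u}^1,\ldots,{\bf u}^s$ of $\bf u$ and
${\bf v}^1,\ldots,{\bf v}^s$ of $\bf v$. By two applications of Jensen's
inequality, the probability that all $s^2$ pairs $({\bf u}^a,{\bf v}^b)$
realize the scheme is
\[
{\bf E}_{{\bf v}^1,\ldots,{\bf v}^s}
\Big({\bf E}_{\bf u}\prod_{b=1}^s I({\bf u},{\bf v}^b)\Big)^s
\geq
\Big({\bf E}_{\bf u}\big({\bf E}_{\bf v}I({\bf u},{\bf v})\big)^s\Big)^s
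\geq\gamma^{s^2}.
\]
By Lemma \ref{l-dense}(1), two independent random cells share an atom with
probability at most $2k/q$. We have drawn $2\rho s$ cells. The probability
that some two of them share an atom is thus less than
$4k\rho^2s^2/q\leq\gamma^{s^2}$. Consequently, there is an outcome in which
all cells are pairwise disjoint and all pairs $({\bf u}^a,{\bf v}^b)$
realize the scheme. We fix such an outcome.

The map $\varphi$ has a cycle $z_0,\ldots,z_{c-1}$, which we number so that
$\varphi(z_t)=z_{t-1}$ (indices modulo $c$). The cycle alternates between
the two sequences, so $c$ is even and $2\leq c\leq 2\rho$. Let $(i_t,j_t)$
be the label assigned to $z_t$. For $1\leq a\leq s$, let $C_{t,a}$ be the
cell at position $z_t$ in the $a$-th copy of the corresponding sequence. Let
$\sigma_{t,a}$ be its source, $x_{t,a}$ its tip, and $e_{t,a}$ the $i_t$-th
atom of $K(\sigma_{t,a})$. The route of $e_{t,a}$ in $C_{t,a}$ has $j_t$
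atoms, and these $cs$ routes are pairwise disjoint. Moreover,
\[
x_{t-1,b}\in N(\sigma_{t,a},e_{t,a})\ \ \ \mbox{for all $t$, $a$ and $b$.}
\]

For each arc $(y,y')$ of these routes, keep one rule of $P$ that gives rise
to it, and shorten this rule to $y'\leftarrow y$. If the frame has type
$\wedge$, keep for each $e_{t,a}$ the rule provided by ($\wedge$), shortened
to
\[
e_{t,a}\leftarrow\n(x_{t-1,1}),\ldots,\n(x_{t-1,s}).
\]
If it has type $\vee$, keep the $s$ distinct rules provided by ($\vee$) for
the atoms $x_{t-1,b}$, shortened to $e_{t,a}\leftarrow\n(x_{t-1,b})$. No
rule is used twice, as rules kept for different atoms have different heads.
Delete all other rules. Up to renaming, the result is $R^\circ(w,s)$, where
$w$ consists of $c$ blocks and block $t$ is a minus followed by $j_t-1$
pluses. Finally, $|w|\leq 2\rho\cdot 2k=256k^3$. \hfill $\Box$

\medskip
It remains to estimate the running time for a frame of size $\mu$. Lines (3)
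and (6)--(8) take $O(m+\mu)$ arithmetic operations. To select one more cell
in line (4), we disregard the sources $\sigma$ for which $K(\sigma)$
contains an atom of a cell already selected. From the atoms of the other
sets $K(\sigma)$ we run a breadth-first search of depth $k-1$ along positive
arcs, avoiding the atoms of selected cells. This search reaches $X$ if and
only if a further cell exists, and it takes time $O(m+\mu)$.

If we scale the weights by $2q$ in each round, they remain integers not
exceeding $(2q)^T$. As $p\leq m^k$, we have $T=O(k^2\log m)$, so a weight
occupies $O(k^2\log 2q)$ words. Hence {\it Branch}$(q)$ runs in time
$(2kq)^{O(1)}(m+\mu)\log m$.

We run {\it Branch}$(q)$ for $q=1,2,4,\ldots$, until it returns a set. By
Lemma \ref{l-ring}, this happens for some $q<2q_0(k,s)$, where
$s=s_\circ(P,k)$. The value $s$ need not be known. In view of Lemma
\ref{l-success}, we have proved the following.

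\begin{theorem}\label{th-branch}
Given $P$, $k$ and a frame of type $\circ$ and size $\mu$, one can compute a
set of $2^{O(s^2k^3)}$ atoms that meets every solution of the frame in time
$2^{O(s^2k^3)}(m+\mu)\log m$, where $s=s_\circ(P,k)$.
\end{theorem}

\section{Small stable models}\label{small}

For $A\subseteq\At(P)$ we define a frame ${\cal F}^\wedge(A)$. Its sources
are the rules $r\in P$ violated by $A$, with $K(r)=\{h(r)\}$ and
$N(r,h(r))=b^-(r)$. This frame has type $\wedge$ and size at most $m$, and
it can be built in time $O(m)$.

\begin{lemma}\label{l-small}
Let $M$ be a stable model of $P$ with $|M|\leq k$, and let $A$ be a proper
subset of $M$. Then $S=M\setminus A$ is a solution of ${\cal F}^\wedge(A)$.
\end{lemma}
Proof: Let $r$ be violated by $A$. Since $b^+(r)\subseteq M$ and $M$ is a
model of $P$, the set $M$ meets $\{h(r)\}\cup b^-(r)=D(r)$. As $A$ is
disjoint from $D(r)$, we obtain (S1).

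We prove (S2) by induction along a derivation of $M$. Let $x\in S$. If
$b^+(r_x)\subseteq A$, then $A$ violates $r_x$, and we take the source $r_x$
and the path consisting of $x$ alone. Otherwise, $b^+(r_x)$ contains an atom
$y\in S$ that precedes $x$. The assertion holds for $y$, and there is a
positive arc from $y$ to $x$. Hence it holds for $x$. \hfill $\Box$

\medskip
Our algorithm is the call {\it Search}$(\emptyset)$ of the following
procedure.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
{\bf Procedure} {\it Search}$(A)$\\[4pt]
(1)\>\>{\bf if} $A$ is a stable model of $P$ {\bf then} record it;\\
(2)\>\>{\bf if} $|A|<k$ {\bf then}\\
(3)\>\>\>compute a set $Y$ for the frame ${\cal F}^\wedge(A)$ by Theorem
\ref{th-branch};\\
(4)\>\>\>{\bf for} every $y\in Y\setminus A$ {\bf do}
{\it Search}$(A\cup\{y\})$.
\end{tabbing}

Let $M$ be a stable model with $|M|\leq k$. By Lemma \ref{l-small}, each
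call on a proper subset of $M$ makes a call on a larger subset of $M$. Thus
$M$ is eventually recorded. The tree of calls has depth at most $k$ and
degree $2^{O(s^2k^3)}$, where $s=s_\wedge(P,k)$. After removing repetitions
from the record, we get the next result.

\begin{theorem}\label{th-alg-small}
Let $s=s_\wedge(P,k)$. The program $P$ has at most $2^{O(s^2k^4)}$ stable
models with at most $k$ atoms. Given $P$ and $k$, they can be listed in time
$2^{O(s^2k^4)}m\log m$.
\end{theorem}

\section{Large stable models}\label{large}

In this section, $A\subseteq\At(P)$ is a set of atoms assumed to be false.
Let $U$ be a nonempty subset of $\At(P)\setminus A$. A rule $r\in P$ is {\em
open} for $U$ if
\[
h(r)\in U,\ \ \ b^-(r)\subseteq A\ \ \ \mbox{and}\ \ \
b^+(r)\cap(U\cup A)=\emptyset.
\]
We call $U$ {\em $A$-unfounded} if no rule is open for it. This is the
notion of an unfounded set \cite{vrs91} for the interpretation in which
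exactly the atoms of $A$ are false. The next lemma is a version of a known
property of unfounded sets (see \cite{gll11}).

\begin{lemma}\label{l-conn}
Let $U$ be $A$-unfounded and let $x\in U$. Then the set $U_x$ of atoms from
which there is a positive path to $x$ inside $U$ is $A$-unfounded. In
particular, every inclusion-minimal $A$-unfounded set is strongly connected.
\end{lemma}
Proof: Suppose that $r$ is open for $U_x$. It is not open for $U$, so
$b^+(r)$ contains an atom $y\in U$. There is a positive arc from $y$ to
$h(r)\in U_x$. Hence $y\in U_x$, a contradiction. If $U$ is minimal, it
follows that $U_x=U$ for all $x\in U$. \hfill $\Box$

\medskip
For each rule $r$ with $b^-(r)\not\subseteq A$, fix one atom
$y(r)\in b^-(r)\setminus A$. The sources of the frame ${\cal F}^\vee(A)$ are
the inclusion-minimal $A$-unfounded sets $U$ with $|U|\leq k$. We put
$K(U)=U$ and, for $e\in U$,
\[
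N(U,e)=\{y(r)\colon r\in P,\ h(r)=e,\ b^-(r)\not\subseteq A\}.
\]
There are at most $n^k$ sources, and they are strongly connected by Lemma
\ref{l-conn}. Each rule contributes only one atom to $N(U,e)$, so the frame
has type $\vee$.

\begin{lemma}\label{l-large}
Let $M$ be a stable model of $P$, let $F=\At(P)\setminus M$, and assume that
$|F|\leq k$. If $A$ is a proper subset of $F$, then $S=F\setminus A$ is a
solution of ${\cal F}^\vee(A)$.
\end{lemma}
Proof: For (S1) we use the argument behind loop formulas \cite{lz04}. Let
$U$ be a source. If $U$ meets $S$, we are done. Otherwise $U\subseteq M$.
Let $e$ be the first atom of $U$ in a derivation of $M$. Then
$b^+(r_e)\subseteq M\setminus U$, so $b^+(r_e)$ is disjoint from $U\cup A$.
As $r_e$ is not open for $U$, we have $b^-(r_e)\not\subseteq A$. But
$b^-(r_e)\subseteq F$. Therefore $y(r_e)\in S\cap N(U,e)$.

For (S2), observe that a rule open for $S$ would be violated by $M$. Thus
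$S$ is $A$-unfounded. Let $x\in S$. By Lemma \ref{l-conn}, the set $S_x$ is
$A$-unfounded, so it includes a minimal $A$-unfounded set $U$. This set is a
source, $U\subseteq S$, and from each of its atoms there is a positive path
to $x$ inside $S$. \hfill $\Box$

\medskip
The construction of the frame is the only place where $rec(P)$ matters.

\begin{lemma}\label{l-build}
Let $\beta=rec(P)$. The frame ${\cal F}^\vee(A)$ has size at most
$2(\beta+1)^km$ and can be built in time $2^{O(k)}(\beta+1)^km$.
\end{lemma}
Proof: For each atom $z\notin A$ we define a tree of sets with root $\{z\}$.
If a node $U$ has fewer than $k$ atoms and some rule is open for it, we pick
one such rule $r$. The children of $U$ are then the sets $U\cup\{y\}$, where
$y$ is recursive in $r$. All other nodes are leaves. The tree has at most
$(\beta+1)^k$ nodes.

Let $K$ be a source containing $z$, and let a node $U$ be a proper subset of
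$K$. By the minimality of $K$, a rule $r$ was picked for $U$. This rule is
not open for $K$, so $b^+(r)$ contains an atom $y\in K\setminus U$. Since
$K$ is strongly connected, $y$ is recursive in $r$. Thus some child of $U$
is a subset of $K$. It follows that $K$ is a node of the tree, and that $z$
belongs to at most $(\beta+1)^k$ sources.

Let the {\em load} of an atom be one plus the total size of the rules with
this atom as the head. The loads sum up to at most $2m$, and $|D(K)|$ is at
most the total load of $K$. This gives the bound on the size of the frame.

To list the sources, we explore the tree of each $z$, skipping the nodes
that contain an atom of greater load than $z$. Every source is still found,
in the tree of its atom of the greatest load. For a visited node, we can
generate its children and test whether it is a source (by inspecting all its
subsets) in time $2^{O(k)}$ times the load of $z$. Repetitions are removed
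by radix sort. Summing over $z$ gives the time bound. \hfill $\Box$

\medskip
We now modify {\it Search} so that line (1) tests and records
$\At(P)\setminus A$, and line (3) uses ${\cal F}^\vee(A)$. Its correctness
follows from Lemma \ref{l-large}, as in the previous section. The size of
the tree of calls does not depend on $rec(P)$, because the bound on $|Y|$ in
Theorem \ref{th-branch} does not depend on the size of the frame.

\begin{theorem}\label{th-alg-large}
Let $s=s_\vee(P,k)$. The program $P$ has at most $2^{O(s^2k^4)}$ stable
models with at most $k$ false atoms. Given $P$ and $k$, they can be listed
in time $2^{O(s^2k^4)}(rec(P)+1)^k\,m\log m$.
\end{theorem}

When negation is sparse, one can avoid the dependence on $rec(P)$ by the
random separation method of Cai, Chan and Chan \cite{ccc06}. Consider the
simple undirected graph in which two distinct atoms are adjacent if a
negative arc joins them. Let $d(P)$ be its degeneracy, that is, the largest
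minimum degree of a subgraph. In time $O(m)$ we can orient the edges so that
the set $Out(x)$ of out-neighbors of each atom $x$ has at most $d(P)$
elements. For $Z\subseteq\At(P)$, let $P_Z$ be the Horn program consisting
of the facts $z\leftarrow$, for $z\in\At(P)\setminus Z$, and of the rules
$horn(r)$, for those $r\in P$ that satisfy
$b^-(r)\subseteq Out(h(r))\cap Z$.

\begin{lemma}\label{l-sep}
Let $M$ be a stable model of $P$ and let $F=\At(P)\setminus M$. If
$F\subseteq Z$, and $Out(x)\cap Z\subseteq F$ for all $x\in F$, then
$LM(P_Z)=M$.
\end{lemma}
Proof: We have $\At(P)\setminus Z\subseteq M$. If a rule $r$ with
$h(r)\in F$ contributes to $P_Z$, then $b^-(r)\subseteq F$, and so
$horn(r)\in P^M$. Hence $M$ is a model of $P_Z$, and $LM(P_Z)\subseteq M$.

For the converse we use induction along a derivation of $M$. Let $z\in M$.
If $z\notin Z$, it is a fact of $P_Z$. Let $z\in Z$ and let $y\in b^-(r_z)$.
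Then $y\in F$, and since $z\in Z\setminus F$, we have $z\notin Out(y)$. The
atoms $y$ and $z$ are adjacent, so $y\in Out(z)\cap Z$. Thus
$horn(r_z)\in P_Z$, and $z\in LM(P_Z)$ by the induction hypothesis.
\hfill $\Box$

\medskip
Let $t=k(d(P)+1)$. In time $t^{O(1)}n\log n$ one can construct
$t^{O(1)}\log n$ functions from an $n$-element set to $\{1,\ldots,t^2\}$
such that on every set of at most $t$ elements one of them is one-to-one
(\cite{ayz95}; see also \cite[Chapter 5]{cfk15}). If $|F|\leq k$, one of
these functions, say $\psi$, is one-to-one on the union of $F$ and the sets
$Out(x)$, $x\in F$. Then $Z=\psi^{-1}(\psi(F))$ satisfies the assumptions of
Lemma \ref{l-sep}. So it suffices to try every function and every set of at
most $k$ values, and to test each resulting set $LM(P_Z)$.

\begin{theorem}\label{th-sparse}
The stable models of $P$ with at most $k$ false atoms can be listed in time
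$(2k(d(P)+1))^{O(k)}m\log m$.
\end{theorem}

\section{Complexity on monotone classes}\label{compl}

We will now show that the rings over any one pattern suffice for hardness.
The hardness proof in \cite{tru02} selects an element by means of atoms that
block one another. We spread this device around a ring, and we let the bound
on the size of a stable model take the place of constraints.

Fix a pattern $w$ of length $\ell$. Let $(U,{\cal E},k)$ be an instance of
$HS$ with $|U|\geq 2$. We use atoms $a(t,i,u)$, where $t$ is read modulo
$\ell$, $1\leq i\leq k$ and $u\in U$, and atoms $c(E)$, where
$E\in{\cal E}$. The program $Q^\wedge$ has one rule for each atom:
\[
\begin{array}{ll}
a(t,i,u)\leftarrow a(t-1,i,u) & \mbox{if $w_t=+$},\\[2pt]
a(t,i,u)\leftarrow \{\n(a(t-1,i,v))\colon v\in U,\ v\not=u\} &
\mbox{if $w_t=-$},\\[2pt]
c(E)\leftarrow \{\n(a(\ell-1,i,v))\colon 1\leq i\leq k,\ v\in E\}. &
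\end{array}
\]
The program $Q^\vee$ is obtained by splitting each rule of the last two
kinds into rules with the same head and one body literal each.

\begin{lemma}\label{l-hard}
The programs $Q^\wedge$ and $Q^\vee$ have the following properties:
\begin{enumerate}
\item $Q^\circ$ is tight and is contained in $R^\circ(w,k|U|+|{\cal E}|)$;
\item the stable models of $Q^\vee$ are the complements of those of
$Q^\wedge$;
\item if ${\cal E}=\emptyset$, then $Q^\wedge$ has at least $|U|^k$ stable
models with $k\ell$ atoms;
\item if $|U|>k\ell$, then $Q^\wedge$ has a stable model with at most
$k\ell$ atoms if and only if $\cal E$ has a hitting set with at most $k$
elements.
\end{enumerate}
\end{lemma}
Proof: (1) Index the copies of an atom in the ring by the pairs $(i,u)$ and
by the sets $E$, and identify $c(E)$ with $a(0,E)$. As $w_0=-$, the program
$Q^\circ$ arises from the ring by deletions. For the same reason, the ring
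has no cycle of positive arcs.

\noindent
(2) By the theorem of Fages \cite{fag94}, $M$ is a stable model of a tight
program if and only if $M$ is exactly the set of heads of the rules whose
bodies are true in $M$. For a rule of the first kind, this requires in both
programs that the head and the body atom have the same value. For the other
rules, $Q^\wedge$ requires the head to be true exactly when all the listed
atoms are false, and $Q^\vee$ requires it to be false exactly when they are
all true. Complementation exchanges the two sets of requirements.

\noindent
(3) Take any $u_1,\ldots,u_k\in U$. Consider the set consisting of the
$k\ell$ atoms $a(t,i,u_i)$ and of those atoms $c(E)$ for which $E$ contains
no $u_i$. It meets the requirements above, so it is a stable model of
$Q^\wedge$. This proves (3), and also the ``if'' part of (4).

\noindent
(4) Let $M$ be a stable model of $Q^\wedge$ with $|M|\leq k\ell$. Fix $i$
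and let $L_t=\{u\colon a(t,i,u)\in M\}$. If $w_t=+$, then $L_t=L_{t-1}$. If
$w_t=-$, then
\[
L_t=\left\{\begin{array}{ll}
U & \mbox{if $L_{t-1}=\emptyset$},\\
L_{t-1} & \mbox{if $|L_{t-1}|=1$},\\
\emptyset & \mbox{if $|L_{t-1}|\geq 2$}.
\end{array}\right.
\]
Since $|U|>k\ell$, no $L_t$ equals $U$. Hence no $L_t$ is empty, for the
next minus around the cycle would produce $U$. Similarly, no $L_t$ has two
or more elements, for the next minus would produce $\emptyset$. So all the
sets $L_t$ are equal to the same singleton $\{u_i\}$. These atoms, for
$i=1,\ldots,k$, already account for $k\ell$ elements of $M$. Therefore no
$c(E)$ is in $M$, which means that $\{u_1,\ldots,u_k\}$ meets every
$E\in{\cal E}$. \hfill $\Box$

\medskip
Suppose that a monotone class $\cal C$ is not $\circ$-tame. Then, for some
pattern $w$, it contains all rings $R^\circ(w,s)$ and so all programs
$Q^\circ$. We can always ensure that $|U|>k\ell$ by adding to $U$ elements
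that lie in no set of $\cal E$. As $\ell$ is a constant, Lemma \ref{l-hard}
gives a parametrized reduction from $HS$ to $\SSM$ on $\cal C$ (if $\circ$
is $\wedge$) or to $\LSM'$ on $\cal C$ (if $\circ$ is $\vee$). For tame
classes we have Lemma \ref{l-tame} and Theorems \ref{th-alg-small} and
\ref{th-alg-large}. Since $\SSM$ is in W[2], we arrive at the two main
results of the paper.

\begin{theorem}\label{th-small}
Let $\cal C$ be a monotone class of programs.
\begin{enumerate}
\item If $\cal C$ is $\wedge$-tame, there is a function $f$ such that every
$P\in{\cal C}$ has at most $f(k)$ stable models with at most $k$ atoms, and
the algorithm of Section \ref{small} lists them in time $f(k)\,m\log m$.
\item Otherwise, $\SSM$ is {\rm W[2]}-complete on $\cal C$. Moreover, there
is an $\ell$ such that, for all $k\geq 1$ and $u\geq 2$, some program in
$\cal C$ with $k\ell u$ atoms has at least $u^k$ stable models with $k\ell$
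atoms.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th-large}
Let $\cal C$ be a monotone class of programs.
\begin{enumerate}
\item If $\cal C$ is $\vee$-tame, there is a function $f$ such that every
$P\in{\cal C}$ has at most $f(k)$ stable models with at most $k$ false
atoms, and the first algorithm of Section \ref{large} lists them in time
$f(k)(rec(P)+1)^k\,m\log m$. In particular, if $rec(P)$ is bounded on
$\cal C$, then $\LSM'$ is fixed-parameter tractable on $\cal C$.
\item Otherwise, $\LSM'$ is {\rm W[2]}-hard already on the tight programs in
$\cal C$. Moreover, there is an $\ell$ such that, for all $k\geq 1$ and
$u\geq 2$, some program in $\cal C$ with $k\ell u$ atoms has at least $u^k$
stable models with $k\ell$ false atoms.
\end{enumerate}
\end{theorem}

Thus, unless FPT${}={}$W[2], the problem $\SSM$ is fixed-parameter tractable
on a monotone class exactly when the number of stable models with at most
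$k$ atoms is bounded on this class by a function of $k$. Let us also note
that $R^\wedge(w,s)$ and $R^\vee(w,s)$ have the same dependency graph. So,
if $\cal C$ consists of all programs whose dependency graphs lie in a class
closed under subgraphs, the two notions of tameness coincide.

We conclude with an application to digraphs (without loops). A {\em kernel}
of a digraph $G$ is an independent set $S$ of vertices such that every
vertex outside $S$ has an in-neighbor in $S$. With this direction of arcs,
kernels are the stable extensions of abstract argumentation \cite{dung95}.
They are also the stable models of the program $P_G$ that has, for each
vertex $v$, one rule with head $v$ whose body negates all in-neighbors of
$v$.

Let $C_\ell[s]$ be the directed cycle of length $\ell$ with each vertex
replaced by $s$ copies and each arc by all $s^2$ arcs between the copies. A
digraph $H$ is {\em balanced} if there is an integer function $\lambda$ on
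its vertices such that $\lambda(v)=\lambda(u)+1$ for every arc $(u,v)$.

\begin{theorem}\label{th-kernel}
Let $\cal G$ be a class of digraphs closed under subgraphs and isomorphism.
If for every even $\ell\geq 2$ some $C_\ell[s]$ is not in $\cal G$, then all
kernels of size at most $k$ of a digraph in $\cal G$ with $m$ vertices and
arcs can be listed in time $f(k)\,m\log m$, for some function $f$.
Otherwise, deciding whether there is such a kernel is {\rm W[2]}-complete on
$\cal G$. For the class of digraphs with no subgraph isomorphic to a fixed
digraph $H$, the first case holds if and only if $H$ is balanced.
\end{theorem}
Proof: If $P_G$ contains $R^\wedge(w,s)$, then $w$ consists of an even
number $\ell$ of minuses, and $C_\ell[s]$ is a subgraph of $G$. In the first
case, therefore, $s_\wedge(P_G,k)$ is bounded on $\cal G$ for each $k$, and
Theorem \ref{th-alg-small} applies. In the second case, let $\ell$ be an
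even number such that $\cal G$ contains all $C_\ell[s]$, and let $w$ consist
of $\ell$ minuses. Then $Q^\wedge$ is purely negative and has one rule per
atom. So it equals $P_G$ for a subgraph $G$ of some $C_\ell[s]$, and Lemma
\ref{l-hard} applies.

Finally, $H$ is a subgraph of some $C_\ell[s]$ if and only if it has a
labeling $\lambda$ with $\lambda(v)\equiv\lambda(u)+1$ modulo $\ell$ for all
arcs $(u,v)$. A balanced digraph has such a labeling for every $\ell$.
Conversely, such a labeling for an even $\ell$ greater than the number of
vertices of $H$ omits some residue. After a shift, its values lie in
$\{0,\ldots,\ell-2\}$. The congruences are then equalities, so $H$ is
balanced. \hfill $\Box$

\section{Open problems and conclusions}

On monotone classes of programs, the question of when small stable models
can be found with an exponent independent of $k$ has only two answers.
Either they can all be listed in time $O(m\log m)$ for each fixed $k$, or
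the problem is W[2]-complete, as it is for arbitrary programs. Conjunctive
rings determine which answer applies. For large stable models, we obtained
the corresponding division into tractable and W[2]-hard classes under the
assumption of bounded recursion.

The main open problem is whether this assumption is needed. On every
$\vee$-tame class the number of large stable models is bounded by a function
of $k$. To find them, however, our algorithm lists small unfounded sets, and
we do not know how to avoid this step. A concrete case that neither Theorem
\ref{th-alg-large} nor Theorem \ref{th-sparse} settles is that of programs
with arbitrary positive bodies whose negative arcs form no undirected cycle
of length four.

Our dependence on $k$ and $s$ is large, and we made no attempt to optimize
it. It would be interesting to know whether the factor $2^{O(s^2k^4)}$ can
be brought down to $2^{O(sk\log k)}$, and whether the factor $\log m$, which
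comes from the number of reweighting rounds, can be removed.

Finally, the hardness proofs use the deletion of literals. A classification
of the classes closed only under deleting rules would have to be different.
For instance, the programs $P_G$, where $G$ is a disjoint union of complete
digraphs, can have many small stable models, and yet these models are easy
to find.

\end{document}
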